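\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cT{\mathcal{T}}
\def\one{\mathbf{1}}

\title{The Optimal Choice Model for Gradient Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient bandit algorithm can be run with any additive random utility model in place of softmax. We determine which models let it learn against an adversary, and how fast. For $n$ arms, $T$ rounds and a constant stepsize, we show the following. (i) With the exponomial model, the regret is at most $7n\sqrt{T\ln T}$, without projection, regularization or forced exploration. (ii) A regular model permits sublinear regret if and only if it satisfies an integrability condition. For $n\ge3$ this condition fails for softmax, for every generalized nested logit model and for probit, so all of them have linear regret at every stepsize. (iii) No regular model has regret $O(\sqrt T)$, and every differentially consistent one has regret at least $n\sqrt{T\ln T}/100$ for large $T$. The exponomial model is therefore optimal in the latter class, up to a universal constant.
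\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $n$ arms and sees only the reward of that arm. One of the simplest methods for this problem is the gradient bandit algorithm \citep{williams,sutton}. It stores a preference for each arm, converts preferences into probabilities, and takes a stochastic gradient step on the expected reward. It is the one-state case of the policy gradient method.

The conversion is usually made by softmax, which economists know as the multinomial logit (MNL) model. \citet{melo} proposed replacing it by other additive random utility models (ARUM), in particular by generalized nested logit (GNL) models. Their support for the resulting algorithms is experimental. Their regret bounds concern a different method, which evaluates the choice probabilities at cumulative reward estimates. This leaves open whether a change of choice model can provably improve the gradient bandit, and which model is best.

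We answer both questions in the adversarial setting, in three steps.

First, we exhibit a model that works. In the exponomial model the utility shocks are independent negative exponential variables. Its cross derivatives are $-\min\{p_i,p_k\}$, where softmax has $-p_ip_k$. With these probabilities the unmodified algorithm has regret at most $7n\sqrt{T\ln T}$ against any adaptive adversary. On stochastic instances with gap $\Delta$, a stepsize proportional to $\Delta$ gives regret $120n^2\ln(T)/\Delta$ (Theorem~\ref{thm:upper}).

Second, we characterize the models that permit sublinear regret (Theorem~\ref{thm:dich}). The characterization forces a particular substitution pattern: in a region where an arm is rarely chosen, the probability it loses must be divided \emph{equally} among the other arms. Softmax divides it proportionally. For $n\ge3$, no real-analytic model has the required pattern. Hence every GNL gradient bandit has linear regret, whatever its nests, stepsize and baseline (Corollary~\ref{cor:gnl}).

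Third, we show that the rate $n\sqrt{T\ln T}$ is optimal over all regular, differentially consistent models, including the factor $n$ and the logarithm (Theorem~\ref{thm:lower}). Unrestricted algorithms have minimax regret of order $\sqrt{nT}$ \citep{auer,audibert}. The price of using a gradient bandit from this class is thus a factor of order $\sqrt{n\ln T}$.

The lower bounds hold for each fixed model as $T$ grows, and they use adaptive adversaries. The stepsize may depend on $T$ but is constant during the run, as in \citet{melo}.

\subsection{Related literature}

The theory of gradient bandits has concentrated on softmax with stochastic rewards. \citet{mei23,mei24} prove convergence to the best arm, and \citet{baudry} show that logarithmic regret requires a small stepsize. \citet{latb} proves regret $O(n\ln n\ln T/\alpha)$ for stepsizes $\alpha$ of order $\Delta^2$, up to logarithms. In a diffusion approximation, \citet{lata} gives instances on which larger stepsizes lead to regret of order $\Delta T$. \citet{jia} allow stepsizes of order $\Delta/n$, and their bound for the diffusion has an additive term exponential in $n$. Our stochastic bound is linear in $1/\Delta$ and has no such term. For changing rewards, \citet{hennes} report experiments in which softmax policy gradient adapts poorly, and they modify the update. Alternatives to softmax have been studied for a fixed objective by \citet{mei20} and \citet{labbi}. We know of no earlier sublinear adversarial bound for the unmodified gradient bandit of an ARUM with three or more arms.

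The closest work in method relates reparameterized gradient descent to mirror descent \citep{amid,li,ghai}. Our integrability condition is the compatibility condition of that literature, written for choice models. Under this condition, \citet{barakat} prove $O(\sqrt T)$ regret with exact gradients and $O(T^{3/4})$ regret with one-point feedback, for projected descent on compact domains. They also construct one incompatible parameterization with linear regret. The principle behind Theorem~\ref{thm:dich} comes from these papers. They do not address whether any ARUM is compatible, and their upper bounds require a uniformly invertible Jacobian, which no ARUM has.

The exponomial model and its closed form are due to \citet{daganzo} and \citet{alpte}. Differential consistency comes from \citet{abernethy}, and \citet{melo} verify it for GNL models.

\medskip
\noindent{\bfseries Notation:} Subscripts denote coordinates, and the superscript $t$ on a vector denotes the round. We write $e_j$ for the coordinate vectors, $\one$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. Let $\cT=\{u\in\R^n:\la\one,u\ra=0\}$, and let $\Pi$ be the orthogonal projection onto $\cT$. For differentiable $V$ we put $D_V(w,u)=V(w)-V(u)-\la\nabla V(u),w-u\ra$. The letters $c,C$ denote positive constants that may change between lines. They may depend on the model and on objects fixed in a proof, but never on the horizon, the stepsize or the baseline. Throughout, $n,T\ge2$.

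\section{Discrete Choice Review}

\subsection{The ARUM class}

Let $\epsilon$ be an integrable random vector in $\R^n$ with a density. The surplus function and the choice probabilities are
\[
E(u)=\E\max_i\,(u_i+\epsilon_i),\qquad p_i(u)=\P\bigl(u_i+\epsilon_i=\max_k(u_k+\epsilon_k)\bigr).
\]
The function $E$ is convex, $\nabla E=p$, and $p(u+s\one)=p(u)$ for $s\in\R$ \citep{mcfadden}.

\begin{dfn}
An ARUM is \emph{regular} if $H=\nabla^2E$ exists, is $L$-Lipschitz in the Frobenius norm for some $L$, and satisfies $H_{kl}<0$ for $k\ne l$. It is \emph{differentially consistent} if $\sup_{u,i}H_{ii}(u)/p_i(u)<\infty$.
\end{dfn}

\begin{lem}\label{lem:basic}
A regular model has the following properties.
\begin{itemize}
\item[(a)] $\la Hv,v\ra=\sum_{k<l}|H_{kl}|(v_k-v_l)^2$. Thus $H$ is positive definite on $\cT$, and we write $H^{-1}$ for its inverse there.
\item[(b)] $\|He_i\|^2\le2Lp_i$. Thus $H$ is bounded and $p_i>0$.
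\item[(c)] The map $p$ is a diffeomorphism from $\cT$ onto the open simplex.
\item[(d)] For distinct $j,k,l$, the entry $|H_{kl}|$ is nonincreasing in $u_j$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) follows from $H\one=0$. The gradient $He_i$ of $p_i$ is $L$-Lipschitz, so $0\le p_i(u-He_i/L)\le p_i(u)-\|He_i\|^2/(2L)$, which is (b). For (c), note that $|E(u)-\max_iu_i|\le\E\|\epsilon\|_\infty$. For $q$ in the open simplex, $E(u)-\la q,u\ra$ is therefore coercive and strictly convex on $\cT$. So $p$ is a bijection, and the inverse function theorem applies. For (d), let $s>0$. Then $p_k(u)-p_k(u+se_l)$ is the probability that $k$ is chosen at $u$ and $u_l+s+\epsilon_l>u_k+\epsilon_k$. This event shrinks as $u_j$ grows. Divide by $s$ and let $s\to0$.
\end{proof}

\begin{exm}[GNL and probit models]\label{ex:gnl}
The GNL model \citep{wen} has surplus
\[
E(u)=\mu\ln\sum_\ell\Bigl(\sum_i(\sigma_{i\ell}e^{u_i})^{1/\mu_\ell}\Bigr)^{\mu_\ell/\mu},
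\]
where $0<\mu_\ell\le\mu$, $\sigma_{i\ell}\ge0$ and $\sum_\ell\sigma_{i\ell}=1$. It includes MNL and nested logit. As a composition of log-sum-exp functions, $E$ is real analytic with bounded third derivatives, and $H_{kl}\le-p_kp_l/\mu$ for $k\ne l$. Hence the model is regular. In the probit model, $E$ is the convolution of the maximum with a nondegenerate Gaussian density. This model is also regular and real analytic.
\end{exm}

\subsection{The exponomial model}

Here the variables $-\epsilon_i$ are independent standard exponentials. Given $u$, define
\[
\Lambda(s)=\sum_k(u_k-s)_+,\qquad S_s=\{k:u_k>s\},\qquad m_i=e^{-\Lambda(u_i)}.
\]
Then $\Lambda'(s)=-|S_s|$ except at finitely many points.

\begin{lem}\label{lem:expo}
The exponomial model is regular and differentially consistent. It satisfies
\begin{equation}\label{eq:expo}
p_i=\int_{-\infty}^{u_i}e^{-\Lambda(s)}ds,\qquad H_{ik}=-\min\{p_i,p_k\}\quad(i\ne k),
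\end{equation}
\begin{equation}\label{eq:m}
m_i=\sum_k\min\{p_i,p_k\}\ge p_i,\qquad \sum_{k\notin S_s}p_k\le e^{-\Lambda(s)}.
\end{equation}
\end{lem}
\begin{proof}
The utility of arm $k$ has distribution function $e^{-(u_k-s)_+}$, which equals its density for $s<u_k$. This gives $p_i$. Differentiating in $u_k$ gives $H_{ik}=-\int_{-\infty}^{\min\{u_i,u_k\}}e^{-\Lambda}$, as claimed. Both parts of \eqref{eq:m} follow from
\[
e^{-\Lambda(s)}=\int_{-\infty}^s|S_y|e^{-\Lambda(y)}dy=\sum_k\int_{-\infty}^{\min\{s,u_k\}}e^{-\Lambda(y)}dy .
\]
Finally, $0\le H_{ii}=m_i-p_i\le(n-1)p_i$. Thus $p$ is Lipschitz, and by \eqref{eq:expo} so is $H$.
\end{proof}

If $u_1\ge\dots\ge u_n$, then $p_n=m_n/n$ and $p_k=p_{k+1}+(m_k-m_{k+1})/k$. The probabilities can therefore be computed in $O(n\ln n)$ operations.

\begin{rem}
Up to scale, the exponomial model lies in the generalized extreme value class considered by \citet{melo}. Repeated differentiation of \eqref{eq:expo} shows that the mixed derivative of $E$ over a set $S$ of distinct indices is $(-1)^{|S|-1}\min_{i\in S}p_i$. Let $G(x)=\exp(E(\theta\ln x)/\theta)$ for $x>0$. This function is positive, coercive and homogeneous of degree one, and
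\[
\frac{\prod_{i\in S}x_i}{G(x)}\,\partial_SG(x)=\sum_{\pi}\prod_{B\in\pi}(-\theta)^{|B|-1}\min_{i\in B}p_i(\theta\ln x),
\]
where $\pi$ runs over the partitions of $S$. Every term contains the factor $\min_{i\in S}p_i$. Once $\theta$ exceeds the number of partitions of $n$ elements, the one-block term dominates. The signs then alternate, as required of a generator.
\end{rem}

\subsection{Gradient bandits and regret}

Fix a regular model and a stepsize $\alpha>0$. The \emph{gradient bandit} of the model starts at $u^1=0$. In round $t$ it holds a baseline $b_t\in[0,1]$ determined by its past observations, such as zero or the running average reward. An adversary who knows the past chooses $r^t\in[0,1]^n$, possibly at random. The learner independently draws $i_t\sim p(u^t)$, observes $r^t_{i_t}$, and sets
\begin{equation}\label{eq:update}
u^{t+1}=u^t+\alpha\,(r^t_{i_t}-b_t)\,\nabla\ln p_{i_t}(u^t),\qquad \nabla\ln p_a=He_a/p_a .
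\end{equation}
This is the preference update in Algorithm 3 of \citet{melo}. The iterates stay in $\cT$, and steps taken from a compact set have length at most $C\alpha$. Let $\E_t$ denote expectation given the past and $r^t$. By $H\one=0$ and Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:moments}
\E_t[u^{t+1}-u^t]=\alpha H(u^t)r^t,\qquad \E_t\|u^{t+1}-u^t\|^2\le2nL\alpha^2 .
\end{equation}

We use the usual pseudo-regret,
\[
R_T(j)=\E\sum_{t=1}^T\la e_j-p(u^t),r^t\ra,\qquad R_T=\max_jR_T(j).
\]
Let $W_T(\alpha)$ be the infimum over baseline rules of the supremum of $R_T$ over adversaries. Then $W_T=\inf_{\alpha>0}W_T(\alpha)$ is the best guarantee available with the given model.

\begin{dfn}
A regular model is \emph{integrable} if for every arm $j$ there is a differentiable function $V_j:\cT\to\R$ with $H\nabla V_j=p-e_j$.
\end{dfn}

For such a model, \eqref{eq:moments} gives $\E_t\la\nabla V_j(u^t),u^{t+1}-u^t\ra=\alpha\la p(u^t)-e_j,r^t\ra$. Summing over $t$ yields the identity
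\begin{equation}\label{eq:identity}
\alpha R_T(j)=V_j(0)-\E V_j(u^{T+1})+\E\sum_{t=1}^TD_{V_j}(u^{t+1},u^t),
\end{equation}
which we use for both upper and lower bounds.

\section{Exponomial Gradient Bandit Algorithm}

By \eqref{eq:expo}, the update \eqref{eq:update} takes the following form for the exponomial model.

\begin{tcolorbox}
\begin{algo}[Exponomial Gradient Bandit]\label{algo}\ \\
{\bfseries Input}: Stepsize $\alpha>0$ and a baseline rule\\
{\bfseries Initialize}: $u=0$\\
{\bfseries For $t=1,\dots,T$ do}:
\begin{itemize}
\item Compute $p=p(u)$ from \eqref{eq:expo}, draw $a\sim p$ and observe $r^t_a$.
\item For each $k\ne a$, subtract $\alpha(r^t_a-b_t)\min\{1,p_k/p_a\}$ from $u_k$ and add it to $u_a$.
\end{itemize}
\end{algo}
\end{tcolorbox}

The analysis rests on an explicit potential.

\begin{lem}\label{lem:potential}
The exponomial model is integrable, with
\[
V_j(u)=F_j(u)-u_j,\qquad F_j(u)=\int_{u_j}^\infty\bigl(e^{\Lambda(s)}-1\bigr)ds\ \ge0 .
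\]
\end{lem}
\begin{proof}
Regard $F_j$ as a function on $\R^n$. Let $g=\nabla F_j$ and $\gamma(y)=\int_{u_j}^ye^{\Lambda}$. For $k\ne j$ we have $g_k=\gamma(\max\{u_k,u_j\})$, and translation invariance gives $\sum_kg_k=0$. If $y<u_j$, then $S_y$ contains the support of $g$, so $\sum_{k\in S_y}g_k=0$. If $y>u_j$, then
\[
\sum_{k\in S_y}g_k=|S_y|\gamma(y)+\int_y^\infty|S_s|e^{\Lambda(s)}ds=|S_y|\gamma(y)+e^{\Lambda(y)}-1 .
\]
Let $i\ne j$. By Lemma~\ref{lem:expo},
\[
(Hg)_i=m_ig_i-\int_{-\infty}^{u_i}e^{-\Lambda(y)}\sum_{k\in S_y}g_k\,dy .
\]
This vanishes if $u_i\le u_j$. If $u_i>u_j$, the integrand on $(u_j,u_i)$ equals $(e^{-\Lambda}\gamma)'-e^{-\Lambda}$, so $(Hg)_i=\int_{u_j}^{u_i}e^{-\Lambda}=p_i-p_j$. In both cases
\[
\bigl(H(g-e_j)\bigr)_i=(p_i-p_j)_++\min\{p_i,p_j\}=p_i .
\]
The vectors $H(g-e_j)$ and $p-e_j$ lie in $\cT$ and agree outside coordinate $j$, so they are equal.
\end{proof}

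The curvature of $V_j$ is unbounded. The next lemma shows that its average along the steps of the algorithm is nevertheless bounded at every state.

\begin{lem}\label{lem:remainder}
If $\alpha\le1/(8n^2)$, then $\E_tD_{V_j}(u^{t+1},u^t)\le10n^2\alpha^2$. The left side is zero if $p_j(u^t)\ge2/3$.
\end{lem}
\begin{proof}
Write $u=u^t$, fix an arm $a$, and let
\[
h=\sum_{k\ne a}\min\{1,p_k(u)/p_a(u)\}\,(e_a-e_k),\qquad \varphi(\tau)=F_j(u+\tau h).
\]
If $a$ is drawn, then $u^{t+1}=u+\tau h$ for some $|\tau|\le\alpha$, and $D_{V_j}(u^{t+1},u)=\varphi(\tau)-\varphi(0)-\tau\varphi'(0)$.

\emph{Step 1: the probabilities change little.} The coordinates of $h$ lie in $[-1,n-1]$. Since $|H_{kl}|\le p_k$,
\[
\Bigl|\frac{d}{d\tau}\ln p_k(u+\tau h)\Bigr|\le\sum_{l\ne k}|h_k-h_l|\le n^2 .
\]
For $|\tau|\le\alpha$, each probability therefore changes by a factor of at most $\rho=e^{1/8}$. Note that $\rho^5<2$. If $p_j(u)\ge2/3$, arm $j$ keeps the largest probability along the segment, and hence the largest preference. Then $\varphi=0$ there, which proves the second claim.

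\emph{Step 2: the second derivative.} In Steps 2 and 3, we evaluate $\Lambda,S_s,p,m$ at $w=u+\tau h$, where $|\tau|\le\alpha$. The derivative
\[
\varphi'(\tau)=\sum_{k\ne j}(h_k-h_j)\int_0^{(w_k-w_j)_+}\exp\Bigl(\sum_l(w_l-w_j-s)_+\Bigr)ds
\]
is locally Lipschitz. For almost every $\tau$ we have $\varphi''(\tau)=Q(h)$, where
\[
Q(v)=\int_{w_j}^\infty e^{\Lambda(s)}\Bigl(\sum_{k\in S_s}(v_k-v_j)\Bigr)^2ds+\sum_{k:\,w_k>w_j}\frac{(v_k-v_j)^2}{m_k}.
\]
In particular,
\[
Q(e_j)=\sum_{k:\,w_k>w_j}\Bigl(\int_{w_j}^{w_k}|S_s|e^{\Lambda(s)}ds+e^{\Lambda(w_k)}\Bigr)=\frac{|S_{w_j}|}{m_j}\le\frac n{m_j}.
\]
Writing $v(S)=\sum_{k\in S}v_k$, we obtain
\begin{equation}\label{eq:Q}
Q(v)\le2\int_{\R}e^{\Lambda(s)}v(S_s)^2ds+2\sum_k\frac{v_k^2}{m_k}+\frac{2n\,v_j^2}{m_j}.
\end{equation}

\emph{Step 3: the three terms.} Take $v=h/\rho^2$. By Step 1, $v=\sum_{k\ne a}c_k(e_a-e_k)$ with $0\le c_k\le\min\{1,p_k/p_a\}$. By \eqref{eq:m}, $v_a\le\min\{n-1,m_a/p_a\}$, and $v_k^2\le m_k/p_a$ for $k\ne a$. Thus
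\[
\frac{v_k^2}{m_k}\le\frac{n_{ak}}{p_a},\qquad\text{where } n_{aa}=n-1\text{ and }n_{ak}=1\text{ for }k\ne a .
\]
For $s<w_a$ we have $0\le v(S_s)=\sum_{k\notin S_s}c_k\le e^{-\Lambda(s)}/p_a$, again by \eqref{eq:m}. For $s\ge w_a$ we have $|v(S_s)|\le|S_s|\le n-1$. Hence
\[
\int_\R e^{\Lambda}v(S_s)^2ds\le\frac1{p_a^2}\int_{-\infty}^{w_a}e^{-\Lambda}ds+(n-1)\int_{w_a}^\infty|S_s|e^{\Lambda}ds\le\frac1{p_a}+\frac{n-1}{m_a}\le\frac n{p_a}.
\]
Now \eqref{eq:Q} gives $Q(v)\le(6n+2n\,n_{aj})/p_a(w)$.

\emph{Step 4: averaging.} It follows that $\varphi''\le\rho^5(6n+2n\,n_{aj})/p_a(u)$ almost everywhere on $[-\alpha,\alpha]$. Arm $a$ is drawn with probability $p_a(u)$, and $\sum_an_{aj}\le2n$. The expected remainder is therefore at most $\frac12\alpha^2\rho^5\cdot10n^2\le10n^2\alpha^2$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\alpha\le1/(8n^2)$. For every baseline rule, adversary and arm $j$, Algorithm~\ref{algo} satisfies
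\begin{equation}\label{eq:upper}
R_T(j)\le\frac{\ln T}{\alpha}+10n^2\alpha\sum_{t=1}^T\P\bigl(p_j(u^t)<2/3\bigr).
\end{equation}
This has two consequences.
\begin{itemize}
\item[(i)] If $\alpha=\min\bigl\{\frac1{8n^2},\frac1n\sqrt{\frac{\ln T}{10T}}\bigr\}$, then $R_T\le7n\sqrt{T\ln T}$.
\item[(ii)] Suppose that in every round the mean reward of arm $j$, given the past, exceeds that of each other arm by at least $\Delta>0$. If $\alpha\le\Delta/(60n^2)$, then $R_T\le2\ln(T)/\alpha$.
\end{itemize}
\end{thm}
\begin{proof}
Let $N_j\le T$ denote the sum in \eqref{eq:upper}, and write $u=u^{T+1}$. Since $V_j(0)=0$, identity \eqref{eq:identity} and Lemma~\ref{lem:remainder} give
\begin{equation}\label{eq:both}
\alpha R_T(j)+\E F_j(u)\le\E u_j+10n^2\alpha^2N_j .
\end{equation}
As $F_j\ge0$, it suffices to show that $\E u_j\le\ln T$. We do so through an exponential moment, as \citet{lata} does for two-armed softmax. Sum \eqref{eq:both} over $j$, using $\sum_ju_j=0$ and $R_T(j)\ge-T$:
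\[
\E\sum_jF_j(u)\le n\alpha T(1+10n^2\alpha)\le\frac{9T}{64}.
\]
Let $d=\max_ku_k-\min_ku_k$. Since $\Lambda(s)\ge(\max_ku_k-s)_+$, the arm $l$ with the smallest preference satisfies $F_l(u)\ge e^d-1-d\ge e^d/2-\ln2$. So $\E e^d\le2\ln2+9T/32\le T$. Jensen's inequality gives $\E u_j\le\E d\le\ln T$, which proves \eqref{eq:upper}.

For (i), if the second term attains the minimum, then \eqref{eq:upper} is at most $2\sqrt{10}\,n\sqrt{T\ln T}$. Otherwise $T<6.4n^2\ln T$, and the bound follows from $R_T\le T$. For (ii), we have $R_T=R_T(j)\ge\Delta N_j/3$, so the last term of \eqref{eq:upper} is at most $R_T/2$.
\end{proof}

\section{Gradient Bandits with Sublinear Regret}

We now consider an arbitrary regular model. Each adversary below is constructed for a given baseline rule, and therefore knows $u^t$ and $b_t$.

\subsection{A characterization}

We first deal with very small and very large stepsizes.

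\begin{lem}\label{lem:extreme}
For every $M>0$ there is $c>0$ such that, for all $\alpha$ and $T$,
\[
\text{(a)}\quad W_T(\alpha)\ge c\min\{T,M/\alpha\},\qquad\qquad\text{(b)}\quad W_T(\alpha)\ge c\min\{\alpha,1\}\,T .
\]
\end{lem}
\begin{proof}
(a) Take $r^t=e_1$ in every round. For $t-1\le M/\alpha$, \eqref{eq:moments} gives $\E\|u^t\|\le CM$. With probability at least $1/2$, the iterate then lies in the ball of radius $2CM$, on which $1-p_1\ge c$.

(b) Give reward $1$ to a least probable arm and $0$ to the others. The average of $R_T(j)$ over $j$ is $\E\sum_tg(u^t)$, where $g=1/n-\min_kp_k\ge\|p-\one/n\|_\infty/n$. Let $p(u^*)=\one/n$. By Lemma~\ref{lem:basic}(c), $g(u)\ge c\min\{\|u-u^*\|,1\}$. Some arm has $|r^t_a-b_t|\ge1/2$. So if $\|u^t-u^*\|\le1$, the next step has length at least $c\alpha$ with probability at least $c$. In all cases $g(u^t)+\E_tg(u^{t+1})\ge c\min\{\alpha,1\}$. Sum over $t<T$.
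\end{proof}

The adversary can freeze the preferences by choosing $r^t=b_t\one$. We call such a round \emph{idle}. It can also steer them.

\begin{lem}\label{lem:steer}
For every compact $\mathcal K\subset\cT$ there are $c,K_0>0$ with the following property. If $u^t\in\mathcal K$, $z\in\cT$ and $\|u^t-z\|>K_0\alpha$, then some reward vector, called a \emph{correction toward $z$}, ensures
\[
\|u^{t+1}-z\|\le\|u^t-z\|\ \text{ surely},\qquad \E_t\|u^{t+1}-z\|\le\|u^t-z\|-c\alpha .
\]
In particular, $\E_t\|u^{t+1}-z\|^2\le\|u^t-z\|^2-c\alpha\|u^t-z\|$.
\end{lem}
\begin{proof}
Let $w=u^t-z$, and choose $\sigma=\pm1$ with $b_t+\sigma/2\in[0,1]$. The vector $\sigma H(u^t)w$ lies in $\cT$ and has norm at least $c\|w\|$. So one of its coordinates, say $a$, is at most $-c\|w\|$. Take $r^t=b_t\one+\sigma e_a/2$. The iterate moves only if $a$ is drawn, which has probability at least $c$. In that case, for $K_0$ large enough,
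\[
\|u^{t+1}-z\|^2\le\|w\|^2-c\alpha\|w\|+C\alpha^2\le(\|w\|-c\alpha/4)^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:dich}
If a regular model is integrable, then $W_T=o(T)$. Otherwise there is $c>0$ such that $W_T\ge cT$ for all $T$.
\end{thm}
\begin{proof}
Suppose the model is integrable. Fix $j$, $\theta\in(0,1)$ and $M>0$. Put $q=(1-\theta)e_j+\theta\one/n$ and $V=\sum_kq_kV_k$, so that $H\nabla V=p-q$. Along the curve $\tau\mapsto p^{-1}(q+\tau v)$, $\tau\ge0$, the derivative of $V$ is $\tau\|H^{-1}v\|^2\ge0$. Hence $V$ has a global minimum at $p^{-1}(q)$.

Take $\alpha=M/T$. By \eqref{eq:moments}, $u^t$ is a vector of norm at most $CM$ plus a martingale with second moment $O(1/T)$. By Doob's inequality, the iterates leave the ball of radius $CM+1$ with probability $O(1/T)$. The rounds after the exit thus contribute $O(1)$ to the regret. Before the exit, $D_V(u^{t+1},u^t)=O(\alpha^2)$. Applying \eqref{eq:identity} to $V$, stopped at the exit, gives
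\[
R_T(j)\le\theta T+(V(0)-\min V)\,T/M+O(1).
\]
Divide by $T$, and let $T\to\infty$, $M\to\infty$ and $\theta\to0$ in this order.

Now suppose the model is not integrable. For some $j$, the locally Lipschitz field $\omega=H^{-1}(p-e_j)$ is not a gradient. Its integral around some closed polygon through $0$ is therefore negative. Let $\zeta$ traverse this polygon periodically at unit speed, with $\zeta(0)=0$. Apply Lemma~\ref{lem:steer} to the closed $1$-neighborhood of the polygon, and let $\alpha\le1/(K_0+1)$.

The adversary maintains the target $z^t=\zeta(\alpha N_t)$, where $N_t$ counts the idle rounds before $t$. Put $w^t=u^t-z^t$. If $\|w^t\|>K_0\alpha$, it corrects toward $z^t$. Otherwise it idles. Then $\|w^t\|\le(K_0+1)\alpha$ at all times. An idle round increases $\|w^t\|$ by at most $\alpha$, and a correction decreases it by at least $c\alpha$ in expectation. Hence $\E N_{T+1}\ge cT$.

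By \eqref{eq:moments}, $\alpha R_T(j)=-\E\sum_t\la\omega(u^t),u^{t+1}-u^t\ra$. Replacing $\omega(u^t)$ by $\omega(z^t)$ changes the sum by $O(\alpha^2T)$. Summation by parts gives $\sum_t\la\omega(z^t),w^{t+1}-w^t\ra=O(\alpha+\alpha^2T)$. What remains is
\[
\sum_t\la\omega(z^t),z^{t+1}-z^t\ra=\int_0^{\alpha N_{T+1}}\la\omega(\zeta),\zeta'\ra\,d\tau+O(\alpha^2T)\le-c\alpha N_{T+1}+C+C\alpha^2T .
\]
So there is $\alpha_0>0$ such that $W_T(\alpha)\ge cT-C/\alpha$ for $\alpha\le\alpha_0$. This is at least $cT/2$ when $\alpha T\ge2C/c$. Lemma~\ref{lem:extreme} covers all other stepsizes.
\end{proof}

\subsection{Equal substitution and the GNL model}

Integrability is restrictive because it makes both $H$ and $H^{-1}$ Hessians.

\begin{lem}\label{lem:spectral}
Let the model be integrable, and regard $H$ as an operator on $\cT$.
\begin{itemize}
\item[(a)] For every continuous $f:[0,\infty)\to\R$ and $v\in\cT$, the field $f(H(u))v$ is a gradient.
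\item[(b)] On a convex open set where the smallest eigenvalue of $H$ is simple, its eigenspace is constant.
\end{itemize}
\end{lem}
\begin{proof}
Since $H^{-1}(e_j-e_k)=\nabla(V_k-V_j)$, the field $H^{-1}v$ is a gradient for every $v\in\cT$. So is $Hv$. By Rademacher's theorem, $H$ is differentiable almost everywhere. At such a point take an orthonormal eigenbasis $(v_a)$ with eigenvalues $(\lambda_a)$, and let $\partial_a$ denote differentiation along $v_a$. Both arrays
\[
\Theta_{abc}=\la(\partial_aH)v_b,v_c\ra,\qquad \la(\partial_aH^{-1})v_b,v_c\ra=-\frac{\Theta_{abc}}{\lambda_b\lambda_c}
\]
are then symmetric in all three indices. Therefore $\Theta_{abc}=0$ unless $\lambda_a=\lambda_b=\lambda_c$.

For a polynomial $f$ it follows that $\la(\partial_af(H))v_b,v_c\ra=f'(\lambda_a)\Theta_{abc}$, which is again symmetric. The Lipschitz field $f(H)v$ thus has zero curl almost everywhere, so its integrals around closed polygons vanish. Uniform approximation by polynomials extends this to continuous $f$ and proves (a).

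If $\lambda_b$ is simple, its unit eigenvector can be chosen locally Lipschitz. Almost everywhere, $\partial_av_b=\sum_{c\ne b}\Theta_{abc}v_c/(\lambda_b-\lambda_c)=0$. This proves (b).
\end{proof}

Put $\beta=\sqrt{1-1/n}$, $\nu_j=\Pi e_j/\beta$ and $\cT_j=\{\xi\in\cT:\xi_j=0\}$. Every $u\in\cT$ has an orthogonal decomposition $u=y\nu_j+\xi$ with $\xi\in\cT_j$. Up to a multiple of $\one$, lowering $y$ amounts to lowering $u_j$ alone.

\begin{prop}[Equal substitution]\label{prop:facet}
Let the model be integrable, fix $j$, and let $B\subset\cT_j$ be an open ball centered at $0$. There is $y_0<0$ such that $\nu_j$ is an eigenvector of $H$ throughout
\[
\Omega_j=\{y\nu_j+\xi:\ y<y_0,\ \xi\in B\}.
\]
Equivalently, the entries $H_{kj}$ with $k\ne j$ are all equal there. On $\Omega_j$,
\[
E(u)=\Phi_j(y)+\tilde E_j(\xi),\qquad p_j(u)=\phi_j(y),\qquad H(u)\nu_j=\frac{\phi_j'(y)}\beta\,\nu_j .
\]
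Here $\phi_j'$ is positive and Lipschitz, and $\phi_j,\phi_j'\to0$ as $y\to-\infty$. If $B$ is large enough, $\nabla\tilde E_j$ vanishes at some $\xi^*\in B$.
\end{prop}
\begin{proof}
As $y\to-\infty$, $p_j\to0$ uniformly over $\xi\in B$. By Lemma~\ref{lem:basic}(b), $H\nu_j\to0$ uniformly as well. For $n=2$ we have $\cT_j=\{0\}$, and the claims follow. Let $n\ge3$.

For $y\le0$, $\xi\in B$ and distinct $k,l\ne j$, Lemma~\ref{lem:basic}(d) gives $|H_{kl}(y\nu_j+\xi)|\ge|H_{kl}(\xi)|\ge c$. Hence $\la Hv,v\ra\ge c\|v\|^2$ on $\cT_j$, and the second smallest eigenvalue of $H$ on $\cT$ is at least $c$. For $y_0$ negative enough, the smallest eigenvalue is therefore simple on $\Omega_j$. By Lemma~\ref{lem:spectral}(b), its eigenprojection $P$ is constant. Since $c\|\nu_j-P\nu_j\|\le\|H\nu_j\|\to0$, we get $P\nu_j=\nu_j$.

The mixed derivatives of $E$ in $y$ and $\xi$ thus vanish, which gives the splitting. The other formulas follow from $p_j=1/n+\beta\,\partial_yE$.

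Finally, for fixed $y\le0$ we have $E(y\nu_j+\xi)-E(y\nu_j)\ge\max_k\xi_k-2\E\|\epsilon\|_\infty$. This is positive outside a ball of $\cT_j$ that does not depend on $y$. So the minimum over $\xi$ is attained in $B$ when $B$ is large.
\end{proof}

\begin{cor}\label{cor:gnl}
Let $n\ge3$. Every regular model with a real-analytic surplus has $W_T\ge cT$ for some $c>0$. This includes softmax, all GNL models and probit.
\end{cor}
\begin{proof}
Suppose such a model is integrable. For distinct $j,k,l$, the identity $H_{kj}=H_{lj}$ holds on the open set $\Omega_j$, and hence on all of $\cT$. All off-diagonal entries of $H$ are then equal, so $H=\lambda(u)\Pi$ for a positive function $\lambda$. Each field $\lambda(u)\Pi e_j$ is a gradient, which forces $\nabla\lambda$ to be parallel to $\nu_j$. For $n\ge3$ the vectors $\nu_1,\nu_2$ are independent, so $\lambda$ is constant. Then $p$ is unbounded, a contradiction. Now apply Theorem~\ref{thm:dich} and Example~\ref{ex:gnl}.
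\end{proof}

The exponomial surplus escapes this argument because its third derivatives jump where two preferences cross.

\section{Optimality of the Exponomial Model}

In the next two lemmas the model is integrable. We fix sets $\Omega_j$ as in Proposition~\ref{prop:facet}, with $B$ large, and define
\[
\kappa=\max_j\ \limsup_{y\to-\infty}\frac{\phi_j'(y)}{\phi_j(y)}\in[0,\infty].
\]
Since $\phi_j'=H_{jj}/\beta$, differential consistency implies $\kappa<\infty$. The number $\kappa$ measures how strongly the probability of a rare arm reacts to its preference. We show that a large value makes noise costly, while a small value makes learning slow.

\begin{lem}\label{lem:noise}
Let $0<\kappa_-<\kappa$. For all large $T$ and all $\alpha\in[T^{-2/3},T^{-1/3}]$,
\[
W_T(\alpha)\ge\frac{\kappa_-^2\,\alpha T}{25}-CT^{1/3}.
\]
\end{lem}
\begin{proof}
Let $j$ attain $\kappa$, and omit this index from $\phi,\nu,\tilde E$.

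\emph{A point of high curvature.} Suppose that $\phi''\le\kappa_-^2\phi$ almost everywhere on some left half-line. Multiplying by $2\phi'$ and integrating from $-\infty$ gives $\phi'\le\kappa_-\phi$ there, contrary to $\kappa_-<\kappa$. So there is $y^*<y_0$ at which $\phi\le1/4$, $\phi''$ exists and $\phi''>\kappa_-^2\phi$. Let $z=y^*\nu+\xi^*$. On $\Omega_j$,
\[
\nabla V_j=H^{-1}(p-e_j)=\frac{\phi(y)-1}{\phi'(y)}\,\nu+\nabla^2\tilde E(\xi)^{-1}\nabla\tilde E(\xi).
\]
The last term equals $\xi-\xi^*+o(\|\xi-\xi^*\|)$. Thus $\nabla V_j$ is differentiable at $z$. Its derivative $A$ is the identity on $\cT_j$ and multiplies $\nu$ by
\[
\theta=1+\frac{(1-\phi)\phi''}{(\phi')^2}(y^*)\ \ge\ \frac{3\kappa_-^2\,\phi(y^*)}{4\,\phi'(y^*)^2}.
\]

\emph{The adversary.} Apply Lemma~\ref{lem:steer} to $\mathcal K=\{u\in\cT:\|u\|\le2\|z\|+1\}$, and let $K\ge K_0$ be a constant to be chosen. Below, $c$ and $C$ do not depend on $K$. In the first $\lfloor T/2\rfloor$ rounds, the adversary corrects toward $z$ if $\|u^t-z\|>K\alpha$. Otherwise it plays a \emph{noise round}: all arms receive the same reward, $0$ or $1$, at distance at least $1/2$ from $b_t$. In the remaining rounds it corrects toward $0$ until $\|u^t\|\le K\alpha$, and then idles. For large $T$, the iterates never leave $\mathcal K$.

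\emph{The remainders.} In a noise round with step $v$, we have $D_{V_j}(u^t+v,u^t)=\frac12\la Av,v\ra+o(\alpha^2)$, uniformly for fixed $K$. With probability $\phi$, arm $j$ is drawn and $|\la v,\nu\ra|\ge\alpha\phi'/(2\phi)$. Hence
\[
\E_tD_{V_j}(u^{t+1},u^t)\ge\frac{\theta\,\phi'(y^*)^2}{8\,\phi(y^*)}\,\alpha^2-o(\alpha^2)\ge\frac{\kappa_-^2\alpha^2}{12}
\]
for large $T$. In a correction round the remainder is at least $-C\alpha^2$, because $\nabla V_j$ is Lipschitz on $\mathcal K$.

\emph{Corrections are rare.} By Lemma~\ref{lem:steer}, the expected number of corrections before the first noise round is at most $C/\alpha$. The same bound holds for the second half of the run. At the first noise round, $\|u^t-z\|^2\le K^2\alpha^2$. A noise step has mean zero, so it raises this squared distance by at most $C\alpha^2$ in expectation. A correction toward $z$ lowers it by at least $cK\alpha^2$ in expectation. The other corrections therefore number at most $(K^2+CT)/(cK)$ in expectation. The expected total is at most $CT/K+o(T)$.

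By Markov's inequality, the return to $0$ is unfinished with probability at most $C/(\alpha T)$. So $\E V_j(u^{T+1})-V_j(0)\le CK\alpha+C/(\alpha T)$. Now \eqref{eq:identity} gives
\[
R_T(j)\ge\alpha T\Bigl(\frac{\kappa_-^2}{24}-\frac CK-o(1)\Bigr)-CK-\frac C{\alpha^2T}.
\]
Choose $K$ large, and note that $1/(\alpha^2T)\le T^{1/3}$.
\end{proof}

The second bound supplies the factor $n$ and the logarithm. It uses Lemma~\ref{lem:spectral}(a) to separate out the part of each probability that is carried by small eigenvalues of $H$. Each of the $n-1$ inferior arms starts with such a part, and their sum can decrease only slowly.

\begin{lem}\label{lem:slow}
Let $\kappa<\kappa_+<\infty$ and $\chi=(n-1)\beta/\kappa_+$. For all large $T$ and all $\alpha\in[T^{-2/3},T^{-1/3}]$,
\[
W_T(\alpha)\ge\frac{\chi^2\ln T}{49\,\alpha}.
\]
\end{lem}
\begin{proof}
There is $s_0>0$ with the following property. For $0<s\le s_0$ and each $j$, there is a smallest $y_j$ with $y_j\nu_j\in\Omega_j$ and $\phi_j'(y_j)=\beta s$, and it satisfies $\phi_j(y_j)\ge\beta s/\kappa_+$. Indeed, $\phi_j'$ is continuous and positive, tends to $0$, and is at most $\kappa_+\phi_j$ on a left half-line.

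Fix such an $s$, and let $f(\lambda)=\min\{\lambda,s^2/\lambda\}$ with $f(0)=0$. By Lemma~\ref{lem:spectral}(a), there are functions $X_j$ on $\cT$ with
\[
\nabla X_j=(H-f(H))e_j,\qquad X_j(y_j\nu_j)=0 .
\]
We claim that $X_j\ge0$ everywhere. The map $X=(X_1,\dots,X_n)$ has the positive semidefinite Jacobian $H-f(H)$. So it is monotone, and its increments lie in $\cT$. For $y\le y_j$, the eigenvalue of $H(y\nu_j)$ along $\nu_j$ is at most $s$, so $X(y\nu_j)=X(y_j\nu_j)$. Monotonicity then gives
\[
\la X(u)-X(y_j\nu_j),\,u-y\nu_j\ra\ge0\qquad(y\le y_j).
\]
Dividing by $|y|$ and letting $y\to-\infty$ yields $X_j(u)/\beta\ge0$, as claimed.

It follows that $Z=\sum_{j\ne1}(p_j-X_j)\le1-p_1$. The derivative of $p_j-X_j$ along $\nu_j$ is $\beta\la f(H)\nu_j,\nu_j\ra\ge0$. Since $y_j<0$,
\[
Z(0)\ge\sum_{j\ne1}\phi_j(y_j)\ge\chi s .
\]
Moreover, $\nabla Z=f(H)(\one-e_1)=-f(H)e_1$. This gradient is $L$-Lipschitz. Indeed, $f$ is $1$-Lipschitz, and symmetric matrices $A,A'$ with orthonormal eigenpairs $(\lambda_a,v_a)$ and $(\lambda'_b,v'_b)$ satisfy
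\[
\|f(A)-f(A')\|_F^2=\sum_{a,b}\bigl(f(\lambda_a)-f(\lambda'_b)\bigr)^2\la v_a,v'_b\ra^2\le\|A-A'\|_F^2 .
\]

Let $r^t=e_1$ in every round. This adversary does not depend on $s$. By \eqref{eq:moments} and $\lambda f(\lambda)\le s^2$,
\[
\E_tZ(u^{t+1})\ge Z(u^t)-\alpha s^2-nL^2\alpha^2 .
\]
For every $s\in[L\sqrt{n\alpha},s_0]$ we conclude that $\E[1-p_1(u^t)]\ge\chi s-2\alpha s^2t$. The choice $s=\chi/(4\alpha t)$ is admissible for $C/\alpha\le t\le c\alpha^{-3/2}$, where we take $c\le1$. It gives
\[
\E[1-p_1(u^t)]\ge\frac{\chi^2}{8\alpha t}.
\]
Since $\alpha^{-3/2}\le T$, summing over these rounds yields
\[
R_T(1)\ge\frac{\chi^2}{8\alpha}\Bigl(\frac12\ln\frac1\alpha-C\Bigr)\ge\frac{\chi^2}{8\alpha}\Bigl(\frac{\ln T}6-C\Bigr),
\]
and the claim follows for large $T$.
\end{proof}

When the two bounds are multiplied, the stepsize and the constant $\kappa$ cancel.

\begin{thm}\label{thm:lower}
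Every regular model satisfies $W_T/\sqrt T\to\infty$. If the model is also differentially consistent, then
\[
W_T\ge\frac{n\sqrt{T\ln T}}{100}\qquad\text{for all sufficiently large }T .
\]
The exponomial model is regular and differentially consistent, and it satisfies $W_T\le7n\sqrt{T\ln T}$ for all $T$.
\end{thm}
\begin{proof}
The last statement is Lemma~\ref{lem:expo} together with Theorem~\ref{thm:upper}. For the others, Theorem~\ref{thm:dich} lets us assume that the model is integrable. Outside $[T^{-2/3},T^{-1/3}]$, Lemma~\ref{lem:extreme} gives $W_T(\alpha)\ge cT^{2/3}$. So let $\alpha$ lie in this interval, and let $T$ be large.

If $0<\kappa<\infty$, Lemmas~\ref{lem:noise} and~\ref{lem:slow} give
\[
W_T(\alpha)+CT^{1/3}\ge\sqrt{\frac{\kappa_-^2\alpha T}{25}\cdot\frac{\chi^2\ln T}{49\alpha}}=\frac{\kappa_-}{\kappa_+}\cdot\frac{(1-1/n)^{3/2}}{35}\;n\sqrt{T\ln T}.
\]
Since $2^{-3/2}/35>1/100$, it suffices to take $\kappa_-/\kappa_+$ close to $1$.

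If $\kappa=0$, Lemma~\ref{lem:slow} holds with arbitrarily large $\chi$. Together with Lemma~\ref{lem:extreme}(b), it gives $W_T(\alpha)\ge c\chi\sqrt{T\ln T}$, where $c$ does not depend on $\chi$. The stated bound follows again.

If $\kappa=\infty$, the model is not differentially consistent, and Lemma~\ref{lem:noise} holds with arbitrarily large $\kappa_-$. Together with Lemma~\ref{lem:extreme}(a), it gives $W_T(\alpha)+CT^{1/3}\ge c\kappa_-\sqrt T$, where $c$ does not depend on $\kappa_-$. Hence $W_T/\sqrt T\to\infty$.
\end{proof}

We have not proved the logarithmic factor for models that are not differentially consistent. By the first statement of the theorem, such a model could improve on the exponomial bound only by a factor $o(\sqrt{\ln T})$.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2016)]{abernethy}
J.~Abernethy, C.~Lee, and A.~Tewari. Perturbation techniques in online learning and optimization. In \emph{Perturbations, Optimization, and Statistics}. MIT Press, 2016.

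\bibitem[Alptekino\u{g}lu and Semple(2016)]{alpte}
A.~Alptekino\u{g}lu and J.~H. Semple. The exponomial choice model: A new alternative for assortment and price optimization. \emph{Operations Research}, 64(1):79--93, 2016.

\bibitem[Amid and Warmuth(2020)]{amid}
E.~Amid and M.~K. Warmuth. Reparameterizing mirror descent as gradient descent. In \emph{NeurIPS}, 2020.

\bibitem[Audibert and Bubeck(2009)]{audibert}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Barakat et~al.(2026)]{barakat}
A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

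\bibitem[Baudry et~al.(2025)]{baudry}
D.~Baudry, E.~Johnson, S.~Vary, C.~Pike-Burke, and P.~Rebeschini. Does stochastic gradient really succeed for bandits? In \emph{NeurIPS}, 2025.

\bibitem[Daganzo(1979)]{daganzo}
C.~Daganzo. \emph{Multinomial Probit: The Theory and Its Application to Demand Forecasting}. Academic Press, 1979.

\bibitem[Ghai et~al.(2022)]{ghai}
U.~Ghai, Z.~Lu, and E.~Hazan. Non-convex online learning via algorithmic equivalence. arXiv:2205.15235, 2022.

\bibitem[Hennes et~al.(2020)]{hennes}
D.~Hennes, D.~Morrill, S.~Omidshafiei, et~al. Neural replicator dynamics: Multiagent learning via hedging policy gradients. In \emph{AAMAS}, 2020.

\bibitem[Jia and Ouyang(2026)]{jia}
Y.~Jia and D.~Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593, 2026.

\bibitem[Labbi et~al.(2026)]{labbi}
S.~Labbi, D.~Tiapkin, P.~Mangold, and E.~Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with $f$-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604, 2026.

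\bibitem[Lattimore(2026a)]{lata}
T.~Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026a.

\bibitem[Lattimore(2026b)]{latb}
T.~Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026b.

\bibitem[Li et~al.(2022)]{li}
Z.~Li, T.~Wang, J.~D. Lee, and S.~Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. In \emph{NeurIPS}, 2022.

\bibitem[McFadden(1981)]{mcfadden}
D.~McFadden. Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press, 1981.

\bibitem[Mei et~al.(2020)]{mei20}
J.~Mei, C.~Xiao, B.~Dai, L.~Li, C.~Szepesv\'ari, and D.~Schuurmans. Escaping the gravitational pull of softmax. In \emph{NeurIPS}, 2020.

\bibitem[Mei et~al.(2023)]{mei23}
J.~Mei, Z.~Zhong, B.~Dai, A.~Agarwal, C.~Szepesv\'ari, and D.~Schuurmans. Stochastic gradient succeeds for bandits. In \emph{ICML}, 2023.

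\bibitem[Mei et~al.(2024)]{mei24}
J.~Mei, B.~Dai, A.~Agarwal, et~al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In \emph{NeurIPS}, 2024.

\bibitem[Melo and M\"uller(2025)]{melo}
E.~Melo and D.~M\"uller. Beyond softmax: A new perspective on gradient bandits. arXiv:2510.03979, 2025.

\bibitem[Sutton and Barto(2018)]{sutton}
R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem[Wen and Koppelman(2001)]{wen}
C.-H. Wen and F.~S. Koppelman. The generalized nested logit model. \emph{Transportation Research Part B}, 35(7):627--641, 2001.

\bibitem[Williams(1992)]{williams}
R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.

\end{thebibliography}
\end{document}
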